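# On the Stopping of Iterated Local Means

Claude

*Autonomous unpublished manuscript*

Mode climbing moves a window to the mean of the data it contains, and repeats this until the move is at most a tolerance $\varepsilon$. We ask how small $\varepsilon$ may be. The data are $n$ i.i.d. observations from a twice continuously differentiable density in $\Re^p$, $p\geq2$. The window is a convex body, centered at its centroid and scaled by a sufficiently small bandwidth $\gamma$ with $n\gamma^{p+4}\to\infty$. The path starts in the basin of a nondegenerate mode, at a given point other than the mode. For ellipsoidal windows, $\varepsilon=0$ is known to suffice. We show that for every other window, rectangles included, the algorithm stops with probability tending to one if and only if $t=n\gamma^{p+1}\varepsilon\to\infty$. For $t$ up to a small multiple of $(n\gamma^{p+4})^{1/2}$, the probability of never stopping lies between $e^{-C(1+t)}$ and $Ce^{-ct}$. For $\gamma\to0$, we also obtain a range of tolerances in which the stopped path is asymptotically normal.

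*AMS subject classifications:* 62G07, 62G20.

*Key words and phrases:* convex body, cycle, local mean, mean shift, mean update algorithm, mode estimation, stopping rule.

## 1. INTRODUCTION

The mean of the data in a small window tends to lie uphill from the center of the window. Müller and Yan [11] made this precise in their theory of local moments, which is based on rectangular windows. One of their applications is mode climbing, in which the window is repeatedly recentered at its local sample mean. The procedure is known as the mean update algorithm (Thompson and Tapia [13]) or as mean shift (Fukunaga and Hostetler [7]). In [11, Section 4.4] it is stopped when the change is zero or small. We ask how small a change one can afford to wait for.

For spherical windows, and hence for ellipsoidal ones, each update improves a criterion function, and the path becomes constant after finitely many steps (Comaniciu and Meer [5]; Huang, Fu and Sidiropoulos [8]). Yamasaki and Tanaka [15] prove convergence for a large class of radially symmetric kernels. Razakarivony and Barrau [12] obtain finite termination for general distances, but they replace the mean by a minimizer of the summed distances. Consistency of mean shift is studied in [1, 2], and first order expansions for iterated skipped regression estimates in [9]. These results do not decide whether the local mean in a rectangular window comes to rest. Oscillation of other discontinuous iterations has long been observed (Buckley and James [4]).

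In the two-dimensional case, a small example shows what can go wrong. Take the window $z+[-12,12]^2$, two observations at the origin, and four at $(14,7)$, $(-7,14)$, $(-14,-7)$, $(7,-14)$. Two updates give
$$(7/4,\,21/4)\mapsto(-7/3,\,14/3)\mapsto(-21/4,\,7/4).$$
This is a quarter turn, so the path has period eight. One might expect cycles to disappear in large samples from a smooth unimodal density. Our main result is that they do not, even for normal data, unless the window is an ellipsoid. Sampling noise at the edge of the window creates cycles near the mode, with steps of order $1/(n\gamma^{p+1})$, and they capture the path with nonvanishing probability.

Upper and lower bounds for the probability of not stopping are given in Section 2. The stopped path is studied as a mode estimate in Section 3. Section 4 discusses the choice of tolerance and window, and Section 5 contains the proofs.

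## 2. MODE CLIMBING PATHS

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\Re^p$, $p\geq2$. Given a set $K$ and a bandwidth $\gamma>0$, let $T(z)$ be the mean of the data in $S(z)=z+\gamma K$, with $T(z)=z$ if there are none. For $K=[-1,1]^p$, the components of $\gamma^{-2}(T(z)-z)$ are the first order local sample moments of [11]. For a nonrandom starting point $z_0$ and a tolerance $\varepsilon\geq0$, define
$$z_{k+1}=T(z_k),\qquad k_\varepsilon=\inf\{k\geq0:|z_{k+1}-z_k|\leq\varepsilon\}.$$
The path takes finitely many values and therefore ends in a cycle, possibly of period one. Our assumptions are as follows.

**(A1)** $K$ is compact and convex with nonempty interior, and $\int_Ku\,du=0$. We write $\Sigma=\int_Kuu^T du$.

**(A2)** $f$ is twice continuously differentiable, $\nabla f(z^*)=0$, and $H=-\nabla^2f(z^*)$ is positive definite. Moreover $z_0\neq z^*$, $f(z_0)>0$, and the solution of $\dot z=\Sigma\nabla f(z)$ starting at $z_0$ converges to $z^*$.

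For a normal density, (A2) holds for every $z_0$ other than the mean. We consider bandwidths and tolerances with
$$\gamma\leq\gamma_0,\qquad 1+t\leq c_0(n\gamma^{p+4})^{1/2},\qquad\text{where}\quad t=n\gamma^{p+1}\varepsilon. \tag{2.1}$$
In the next two theorems, the positive constants $\gamma_0,c_0,c,C$ depend only on $f$, $K$ and $z_0$.

**THEOREM 2.1.** *Under (A1) and (A2), there are constants such that (2.1) implies*
$$P(k_\varepsilon=\infty)\leq Ce^{-ct}.$$

For ellipsoids this probability is zero [5, 8]. Indeed, for the unit ball, $\sum_i\min(|X_i-z|^2,\gamma^2)$ strictly decreases at every nonzero step. For all other windows the exponential order is attained.

**THEOREM 2.2.** *Assume (A1) and (A2), and that $K$ is not an ellipsoid. There are constants such that (2.1) implies*
$$P\big(k_\varepsilon=\infty,\text{ and the terminal cycle has period at least }c\gamma^{-2}\big)\geq e^{-C(1+t)}.$$

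**COROLLARY 2.1.** *Under the assumptions of Theorem 2.2, let $\gamma=\gamma_n\leq\gamma_0$, $n\gamma^{p+4}\to\infty$ and $\varepsilon=\varepsilon_n\geq0$. Then*
$$P(k_\varepsilon<\infty)\to1\quad\text{if and only if}\quad n\gamma^{p+1}\varepsilon\to\infty.$$

Fixed small bandwidths are included. The case $\varepsilon=0$ characterizes ellipsoids by means of a single sampling distribution: in this setting, they are the only windows for which the path becomes constant with probability tending to one.

## 3. THE STOPPED PATH AS A MODE ESTIMATE

For small $\gamma$ there is a unique point $z^*_\gamma$ near $z^*$ at which the population local mean $E\{X-z\mid X\in S(z)\}$ vanishes. It satisfies $z_\gamma^*-z^*=O(\gamma)$. If $K=-K$ and $f$ has three continuous derivatives, a Taylor expansion improves this to $O(\gamma^2)$. Let $\hat z=z_{k_\varepsilon}$, defined arbitrarily if $k_\varepsilon=\infty$.

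**THEOREM 3.1.** *Assume (A1), (A2), $\gamma\to0$ and $n\gamma^{p+4}\to\infty$. If*
$$n\gamma^{p+1}\varepsilon\to\infty,\qquad n\gamma^{p-2}\varepsilon^2\to0, \tag{3.1}$$
*then*
$$(n\gamma^{p+2})^{1/2}(\hat z-z_\gamma^*)\xrightarrow{\mathscr D}\mathscr N\big(0,\ f(z^*)H^{-1}\Sigma^{-1}H^{-1}\big).$$
*If instead $n\gamma^{p-2}\varepsilon^2\to\infty$, then $(n\gamma^{p+2})^{1/2}|\hat z-z_\gamma^*|\to\infty$ in probability.*

For the square $[-1,1]^2$, the limiting covariance is $\frac34f(z^*)H^{-2}$.

## 4. APPLICATIONS AND REMARKS

### 4.1. *Choice of Tolerance*

Tolerances satisfying (3.1) exist exactly when $n\gamma^{p+4}\to\infty$. The bandwidth order recommended in [11, (3.6)] for local means is $\gamma\asymp n^{-1/(p+6)}$. With this choice, (3.1) becomes
$$n^{-5/(p+6)}\ll\varepsilon\ll n^{-4/(p+6)},$$
that is, $n^{-5/8}\ll\varepsilon\ll n^{-1/2}$ in the plane. For rectangular windows neither exponent can be improved. With the same bandwidth, $\varepsilon=b\log n/(n\gamma^{p+1})$ satisfies (3.1) for each $b>0$, and the probability of not stopping is $O(n^{-cb})$.

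### 4.2. *Shape of the Window*

The following heuristic guides the proofs. Near the mode, shifting the window by $\gamma d$ changes the mean step by order $\gamma^3d$. The observations that enter or leave change it by a random amount of order $\gamma\{d/(n\gamma^p)\}^{1/2}$. This is the sharp-edge effect of Kim and Pollard [10]. The two terms balance at $d=1/(n\gamma^{p+4})$, where both equal $1/(n\gamma^{p+1})$.

Excess mass at a boundary point $u$ with normal $\nu$ adds a multiple of $u\nu^T$ to the derivative of the update. For a ball these matrices are symmetric. For the square, $u=(1,u_2)^T$ has $\nu=(1,0)^T$, so noise can produce rotation. A rotating field can change from attracting to repelling without vanishing in between.

### 4.3. *Open Questions*

Our constants are not explicit, and the lower bound may be numerically very small. We do not know whether $P(k_0=\infty)$ tends to one for square windows when $\gamma\to0$ and $n\gamma^{p+4}\to\infty$. Bandwidths with $n\gamma^{p+4}\to0$ are not covered.

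## 5. PROOFS AND AUXILIARY RESULTS

Constants $c,C$ may change from line to line, and $\gamma_0,c_0$ are decreased finitely often. We write $B(x,d)$ for a closed ball and $\|\cdot\|$ for the operator norm.

The algorithm and (A2) are equivariant under invertible linear maps applied to both data and window. Such a map changes step lengths by bounded factors, so we may assume $\Sigma=I$. Let $h$ and $\bar h$ be the smallest and largest eigenvalues of $H$.

By (A1),
$$\mu_\gamma(z)=\frac1\gamma\int_Kuf(z+\gamma u)\,du=\int_0^1\!\!\int_Kuu^T\nabla f(z+s\gamma u)\,du\,ds.$$
Thus $\mu_\gamma=\nabla f+O(\gamma)$ and $D\mu_\gamma\to\nabla^2f$, locally uniformly. This yields the zero $z_\gamma^*=z^*+O(\gamma)$. It also yields $\delta_0>0$ such that, for small $\gamma$, we have $\|D\mu_\gamma+H\|\leq h/20$ and $f\geq f(z^*)/2$ on $B(z^*,2\delta_0)$. Fix a compact neighborhood $U$ of this ball and of the flow line in (A2), with $f>0$ on $U$.

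We use the coordinates $w=(z-z_\gamma^*)/\gamma$, in which $U$ becomes $\mathcal U$. The transformed data $W_i$ have density $\gamma^pq$, where $q(x)=f(z_\gamma^*+\gamma x)$. Put
$$N=n\gamma^p,\qquad \ell=1/(n\gamma^{p+4}),$$
$$A(w)=\frac1N\sum_i1_K(W_i-w),\qquad V(w)=\frac1{N\gamma^2}\sum_i(W_i-w)1_K(W_i-w).$$
For nonempty windows, the update and the stopping criterion read
$$w_{k+1}=w_k+\tau_kV(w_k),\quad \tau_k=\gamma^2/A(w_k);\qquad |V(w_k)|\leq t\ell A(w_k). \tag{5.1}$$
Condition (2.1) states that $(1+t)\sqrt\ell\leq c_0$.

Let $a=EA$ and $v=EV$. Then $v(w)=\mu_\gamma(z_\gamma^*+\gamma w)/\gamma$, so that
$$v(0)=0,\qquad\|Dv(w)+H\|\leq h/20\quad\text{for }|w|\leq\delta_0/\gamma. \tag{5.2}$$
Also $|v(w)|\leq C|w|$ and $|\nabla a|\leq C\gamma$ on $\mathcal U$, and $Dv\to-H$ uniformly on bounded sets as $\gamma\to0$. The noise is
$$Z=\big(V-v,\ \gamma^{-2}(A-a)\big).$$
Let $\mathcal G(s)$ be the event that $|Z(w)|\leq s(1+|w|)$ for all $w\in\mathcal U$.

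### 5.1. *Fluctuations and Approach to the Mode*

**LEMMA 5.1.** *For $w^\circ\in\mathcal U$, $0<d\leq1$ and $s>0$,*
$$P\Big(\sup_{B(w^\circ,d)}|Z-Z(w^\circ)|>sd\Big)\leq C\exp\{-c\min(s,s^2)d/\ell\}. \tag{5.3}$$
*The same holds for samples from any density at most $2\gamma^pq$, with $Z$ centered at its own mean. For $0<s\leq1$,*
$$P(\mathcal G(s)^c)\leq C\exp(-cs^2/\ell). \tag{5.4}$$

*Proof.* We use the following consequence of the bracketing bound [14, Lemma 19.36] and Talagrand's inequality [3]. Suppose a uniformly bounded class of functions $\varphi$ has $E\varphi^2\leq\sigma^2$ and, for each $0<\eta\leq1$, is covered by $C\eta^{-2p}$ brackets of $L_2$-size $\eta\sigma$. Then for $x\geq1$, with probability at least $1-e^{-x}$,
$$\sup_\varphi\Big|\sum_i\{\varphi(W_i)-E\varphi\}\Big|\leq C(\sigma\sqrt{nx}+x).$$

Let $\varphi_w(x)=(x-w,1)1_K(x-w)$. For $|w-w'|\leq d'\leq1$, the difference $|\varphi_w-\varphi_{w'}|$ is at most $C$ within distance $d'$ of $\partial(w'+K)$. It is at most $d'$ on the rest of $w'+K$, and zero elsewhere. This envelope has second moment at most $C\gamma^pd'$. Using nets of mesh $\eta^2d$, we see that the inequality applies to the coordinates of $\varphi_w-\varphi_{w^\circ}$ with $\sigma^2=C\gamma^pd$. It bounds the supremum in (5.3) by $C(\sqrt{\ell dx}+\ell x)$, which proves (5.3).

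The same argument applied to $\varphi_w$ bounds $\sup_{B(w^\circ,1)}|Z|$. Cover $\mathcal U$ by unit balls with 1-separated centers $w^\circ$. Then $P(\mathcal G(s)^c)\leq\sum C\exp\{-cs^2(1+|w^\circ|)/\ell\}$. This gives (5.4) for $s^2\geq\ell$, and (5.4) is trivial otherwise. ∎

**LEMMA 5.2.** *There are $s_0,C_0>0$ such that the following holds for $s\leq s_0$ and every data set in $\mathcal G(s)$. We have $c\leq A\leq C$ on $\mathcal U$. The path stays in $\mathcal U$ and eventually stays in $B(0,C_0s)$. Whenever $|w_k|\geq C_0s$, we have $|V(w_k)|\geq c|w_k|$.*

*Proof.* The bounds on $A$ follow from $|A-a|\leq C\gamma$. In the original coordinates,
$$z_{k+1}=z_k+\tau_k\{\nabla f(z_k)+O(s+\gamma)\},\qquad\tau_k\asymp\gamma^2.$$
By Gronwall's inequality, for small $s_0,\gamma_0$ this Euler scheme follows the flow line until it enters $B(z_\gamma^*,\delta_0)$. Before that time $|\nabla f(z_k)|\geq c$, so $|V(w_k)|\geq c/\gamma\geq c|w_k|$.

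In that ball, (5.2) gives $|V(w)+Hw|\leq h|w|/10+s$. Hence
$$|w_{k+1}|\leq(1-h\tau_k/2)|w_k|+\tau_ks.$$
The claims follow with $C_0=3/h$. ∎

We next split off a uniform component of the data near the center of the window. Fix $r_0\leq1$ with $B(0,3r_0)\subset K$, and a cube $Q\subset B(0,r_0)$ centered at 0. Since $q\geq f(z^*)/2$ on $Q$, each $W_i$ can be generated as follows. With probability $\gamma^p|Q|f(z^*)/2$ it is *marked* and drawn uniformly from $Q$. Otherwise it is drawn from the remaining part of its distribution.

Let $\mathcal F$ be generated by the marks and the positions of the unmarked observations, and put
$$\xi=\frac1{N\gamma^2}\sum_{i\text{ marked}}W_i.$$
For $|w|\leq r_0$ the window contains $Q$, so $V(w)-\xi$ and $A(w)$ are $\mathcal F$-measurable. In particular, so are all increments of $Z$ within $B(0,r_0)$.

Let $\mathcal M$ be the event that the number of marks is within a factor two of its mean. Then $P(\mathcal M^c)\leq2e^{-cN}$, and $N\geq1/\ell$. The density of a standardized sum of uniform variables converges uniformly to the normal density [6, Section XV.5]. Thus on $\mathcal M$, for any fixed $L_0$ and small $c_0$, the conditional density of $\xi$ satisfies
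$$p_{\xi|\mathcal F}\leq C\ell^{-p/2}\ \text{ everywhere},\qquad p_{\xi|\mathcal F}\geq c(L_0)\ell^{-p/2}\ \text{ on }B(0,L_0\sqrt\ell). \tag{5.5}$$

### 5.2. *Proof of Theorem 2.1*

We may assume $t\geq1$. Put $s=\sqrt{t\ell}\leq c_0$. The event $\mathcal G(s)\cap\mathcal M$ fails with probability at most $Ce^{-ct}$. On this event the terminal cycle $\Gamma$ lies in $B(0,C_0s)$. Choose $w'\in\Gamma$ and let
$$\omega=\max_\Gamma|Z-Z(w')|\leq4s.$$

By (5.2) and the contraction principle, there is $\bar w=O(s)$ with $v(\bar w)=v(w')-V(w')$. For $w\in\Gamma$,
$$|V(w)+H(w-\bar w)|\leq h|w-\bar w|/20+\omega.$$
Along the cycle, therefore, $|w_{k+1}-\bar w|\leq(1-h\tau_k/2)|w_k-\bar w|+\tau_k\omega$. Applied to the step that arrives at the point farthest from $\bar w$, this gives $\Gamma\subset B(\bar w,2\omega/h)$. Hence $|V|\leq C\omega$ on $\Gamma$.

If the path never stops, (5.1) now implies $\omega\geq c_1t\ell$ for a constant $c_1>0$. Choose $d=2^jc_1t\ell$, $j\geq0$, with $d\leq\omega<2d$. Let $w^\circ\in d\mathbb Z^p$ be nearest to $w'$. Then $d\leq4s$, $|w^\circ|\leq Cs$, and $\Gamma\subset B(w^\circ,C_1d)\subset B(0,r_0)$ for a constant $C_1$. With $\Omega=\sup_{B(w^\circ,C_1d)}|Z-Z(w^\circ)|$, we obtain
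$$\Omega\geq d/2,\qquad|V(w^\circ)|\leq C\Omega. \tag{5.6}$$

For fixed $d$ and $w^\circ$, both $\Omega$ and $V(w^\circ)-\xi$ are $\mathcal F$-measurable. By (5.5) and (5.3), the probability that $\mathcal M$ and (5.6) hold is at most
$$C\ell^{-p/2}E\big[\Omega^p1_{\{\Omega\geq d/2\}}\big]\leq C\ell^{-p/2}d^pe^{-cd/\ell}.$$
For each $d$ there are at most $C(s/d)^p$ choices of $w^\circ$. The total is at most $Ct^{p/2}\sum_j\exp(-c2^jt)\leq Ce^{-ct}$. ∎

### 5.3. *Vector Fields Generated at the Edge of the Window*

Let $\|x\|_K=\inf\{s>0:x\in sK\}$. Its gradient $\nu$ exists almost everywhere, is bounded and homogeneous of degree zero, and satisfies $\nu(u)^Tu=1$ on $\partial K$. Let $\kappa$ be the measure on $\partial K$ for which $dx=s^{p-1}ds\,\kappa(du)$ when $x=su$. Define the linear space of matrices
$$\mathcal L=\Big\{\int b(u)\,u\,\nu(u)^T\kappa(du):\ b\text{ bounded and measurable}\Big\}.$$
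The next lemma rests on the classical observation that linear symmetries of a body preserve its inertia ellipsoid.

**LEMMA 5.3.** *$\mathcal L$ contains all symmetric matrices. If $K$ is not a ball, it also contains a skew-symmetric matrix $J\neq0$.*

*Proof.* Suppose $\operatorname{tr}(MB)=0$ for all $B\in\mathcal L$. Then $\nu(x)^TMx=0$ almost everywhere. By Fubini's theorem, for almost every $x$ the locally Lipschitz function $s\mapsto\|e^{sM}x\|_K$ has derivative zero almost everywhere. By continuity, $e^{sM}K=K$. Thus $e^{sM}$ preserves volume and $\Sigma=I$, so it is orthogonal, and $M$ is skew-symmetric. The first claim follows by duality.

If $\mathcal L$ contains no nonzero skew-symmetric matrix, it consists of the symmetric matrices. The argument then applies to every skew-symmetric $M$, so $K$ is invariant under all rotations. ∎

Fix a linear map $B\mapsto b_B$ that assigns to each $B\in\mathcal L$ a function $b$ representing it. A *profile of slope $\eta$* is a bounded map $\Theta:(0,\infty)\to\mathcal L$ that vanishes for large arguments and satisfies $\|\Theta(\sigma)-\Theta(\sigma')\|\leq\eta|\log(\sigma/\sigma')|$. For real $\sigma$ put $\Phi_\Theta(u,\sigma)=\sigma\,b_{\Theta(|\sigma|)}(u)$, with value 0 at $\sigma=0$. This function is Lipschitz and compactly supported in $\sigma$. Define
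$$G_\Theta(y)=\int u\,\Phi_\Theta(u,\nu(u)^Ty)\,\kappa(du),\qquad\|\Theta\|_*=\iint|\partial_\sigma\Phi_\Theta|\,d\sigma\,d\kappa.$$
The field $G_\Theta$ is odd and Lipschitz, and $|G_\Theta|\leq C\|\Theta\|_*$. Since $x|\log x|$ is bounded on bounded intervals,
$$|G_\Theta(y)-\Theta(|y|)y|\leq C\eta\int|\nu^Ty|\,\Big|\log\frac{|\nu^Ty|}{|y|}\Big|\,d\kappa\leq C\eta|y|. \tag{5.7}$$

A *$\delta$-step* of a field $F$ is a move $y\mapsto y+\tau(F(y)+\zeta)$ with $0<\tau\leq\delta$ and $|\zeta|\leq\delta$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors.

**LEMMA 5.4.** *Suppose $K$ is not a ball. There are constants $C_*$ and $\alpha\in(0,1/4)$ such that for every $\rho\geq2$ there exist $\delta\in(0,1]$ and profiles $\Theta^1,\Theta^2$, with $\|\Theta^j\|_*\leq C_*$, having the following property. Put $F^j(y)=-Hy+G_{\Theta^j}(y)$ and*
$$\mathcal K_j=\big\{y:\ \big||y|-\rho\big|\leq\alpha\rho,\ \ |y-\rho\mathbf e_j|\geq\rho/2,\ \ |y+\rho\mathbf e_j|\geq\rho/2\big\}.$$
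*Every sequence of $\delta$-steps of $F^j$ that starts in $\mathcal K_j$ remains in $\{y:|y|\leq2\rho,\ |F^j(y)|\geq2\delta\}$.*

*Proof.* **An attracting field.** Let $\Theta_0=\chi\cdot(H-I)$. Here $\chi(\sigma)=1$ for $\sigma\leq\sup|\nu|$, after which $\chi$ decreases to zero linearly in $\log\sigma$. If the decrease is slow enough, (5.7) shows that $F_0(y)=-Hy+G_{\Theta_0}(y)$ satisfies
$$y^TF_0(y)\leq-c|y|^2,\qquad|F_0(y)|\leq C|y|.$$
Also $F_0(y)=-y$ for $|y|\leq1$. A trajectory of $F_0$ has length at most $C\alpha\rho$ in the shell $||y|-\rho|\leq\alpha\rho$. Fix $\alpha<1/4$ so that this length is less than $\rho/2$, and let $C_*=\|\Theta_0\|_*+1$.

**A path of invertible matrices.** Call an orthonormal basis $\mathbf e'_1,\dots,\mathbf e'_p$ admissible if $(\mathbf e'_{2i-1})^TJ\mathbf e'_{2i}\neq0$ for all $i\leq p/2$. Each of these expressions is a nonzero analytic function on the rotation group, so admissible bases are dense.

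Group an admissible basis into consecutive pairs. If $p$ is odd, the last vector $\mathbf e=\mathbf e'_p$ forms its own group. If $p$ is even, set $\mathbf e=0$. In the resulting block form of $J$, keep the diagonal blocks, delete those above the diagonal, and double those below. This adds a symmetric matrix to $J$, so the result lies in $\mathcal L$. Scale it to norm one and call it $\tilde J$. Then $\tilde J\mathbf e=0$. The matrices
$$B_\phi=-(\cos\phi)I+(\sin\phi)\tilde J-4\phi\,\mathbf e\mathbf e^T\in\mathcal L,\qquad0\leq\phi\leq\pi,$$
are invertible. Indeed, they are block triangular, their $2\times2$ diagonal blocks have eigenvalues $-\cos\phi\pm i\omega\sin\phi$ with $\omega\neq0$, and $-\cos\phi-4\phi<0$.

For small $\eta>0$ let
$$\phi(\sigma)=\min\{\pi,\eta\log_+(1/\sigma)\},\qquad\Theta_1(\sigma)=B_{\phi(\sigma)}+I.$$
This profile vanishes for $\sigma\geq1$, has slope $6\eta$, and satisfies $\|\Theta_1\|_*\leq C\eta$. We take $\Theta^j=\Theta_0+\Theta_1$, with a basis that may depend on $j$, and write $F=F^j$. By (5.7),
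$$|F-F_0|\leq C\eta\ \text{ everywhere},\qquad|F(y)-B_{\phi(|y|)}y|\leq C_2\eta|y|\ \text{ for }|y|\leq1, \tag{5.8}$$
where $C_2$ depends only on $K$. For small $\eta$, therefore, $F$ vanishes only at 0.

We use the following fact. Let $\mathcal R$ be a compact set defined by finitely many smooth inequalities $g_i\leq0$, with $F^T\nabla g_i<0$ on $\mathcal R\cap\{g_i=0\}$. Then $\delta$-steps cannot leave $\mathcal R$ if $\delta$ is small. This holds because a step decreases $g_i$ where $g_i$ is near zero, and is too short to make it positive elsewhere.

**Even $p$.** Here $B_\pi=I$. By (5.8), the fact applies to $\mathcal R=\{\exp(-\pi/\eta)\leq|y|\leq2\rho\}$. This set contains $\mathcal K_j$, and $|F|$ is bounded below on it. A small $\delta$ proves the lemma.

**Odd $p$.** Now $B_\pi$ still attracts along $\mathbf e$, so the path must avoid that direction. Inside the unit ball, trajectories of $F_0$ are rays. Those through $\pm\rho\mathbf e_j$ enter the ball at two points $\pm\theta_j$, and they miss $\mathcal K_j$ by the choice of $\alpha$. The entry points of the trajectories from $\mathcal K_j$ therefore form a compact set that excludes $\pm\theta_j$. Choose an admissible basis with $\mathbf e$ so close to $\theta_j$ that this set also excludes $\pm\mathbf e$.

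Write $y=x+y_e\mathbf e$ with $x\perp\mathbf e$. For some $\lambda\in(0,1]$, the rays coming from $\mathcal K_j$ satisfy $|x|\geq2\lambda|y_e|$. Put $\rho'=\exp(-3C_2/\lambda)$, $\rho''=\frac12\lambda\exp(-\pi/\eta)$, and
$$\mathcal R=\{|y|\leq\rho',\ \ |x|\geq\lambda|y_e|,\ \ |x|\geq\rho''\}.$$
On $\mathcal R$ we have $|y|\leq2|x|/\lambda$ and, for small $\eta$, $\phi=\phi(|y|)\geq3C_2\eta/\lambda$. We check the three parts of the boundary, using (5.8) with $\eta$ small.

* On $|y|=\rho'$, we have $|F(y)+y|\leq C\eta$, so $y^TF<0$.
* On $|x|=\rho''$, we have $\phi=\pi$, so $x^TF\geq(1-2C_2\eta/\lambda)|x|^2>0$.
* On $|x|=\lambda|y_e|$, using $\tilde J\mathbf e=0$ and $\sin\phi\leq\phi$,
$$\frac{x^TF}{|x|^2}\geq-\cos\phi-\phi-\frac{2C_2\eta}\lambda,\qquad\frac{\mathbf e^TF}{y_e}\leq-\cos\phi-3\phi+2C_2\eta.$$
The difference is at least $2\phi-4C_2\eta/\lambda>0$, so $|x|/|y_e|$ strictly increases.

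Thus the fact applies to $\mathcal R$. The trajectories of $F_0$ from $\mathcal K_j$ reach $|y|=\rho'/2$ in bounded time. There their distance from $\mathcal R^c$ is bounded below, uniformly in small $\eta$. By (5.8) and Gronwall's inequality, for small $\eta$ and $\delta$, sequences of $\delta$-steps of $F$ follow these trajectories and stay in $\rho'/4\leq|y|\leq2\rho$ until they enter $\mathcal R$. They therefore remain in a compact set on which $F\neq0$. Decreasing $\delta$ completes the proof. ∎

### 5.4. *Proof of Theorem 2.2*

We use a change of measure, as is usual for large deviation lower bounds. The constants are chosen in the following order. Put
$$C_3=2C_*(1+\max_K|u|),\qquad\beta=h/(16\bar h),\qquad L=32(1+2C_3)/h.$$
Choose $\rho\geq2$ so that
$$(1+m)^\beta+C_3+1\leq hm/10,\qquad Lm^\beta\leq\alpha m/2\qquad\text{for all }m\geq\rho/2. \tag{5.9}$$
Take $\Theta^j$, $F^j$ and $\delta$ from Lemma 5.4. Next take $R_0$ large, and finally $c_0,\gamma_0$ small. Set
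$$R=R_0(1+t),\qquad r=R\ell,$$
so that $\ell\leq r\leq\sqrt\ell\leq c_0$. Fix $w^\circ\in B(0,\sqrt\ell)$, and write $w=w^\circ+ry$ and $w'=w^\circ+ry'$ throughout.

**Step 1: Two perturbed samples.** For $j=1,2$ and $u\in\partial K$, define
$$\psi_j\big(w^\circ+(1+r\sigma)u\big)=(1+r\sigma)^{1-p}\,\partial_\sigma\Phi_{\Theta^j}(u,\sigma).$$
This function is bounded and is supported in a layer of width $O(r)$ around $\partial(w^\circ+K)$, disjoint from $Q$. Moreover $\int\psi_j=0$ and $\int|\psi_j|\leq C_*r$. Fix $C_4\geq\max(2,C_0s_0)$ such that windows centered outside $B(0,C_4)$ miss the layer.

Construct sample $j$ from the original sample as follows. Independently for each observation, if it is at $x$, replace it with probability $\gamma^2\psi_j^-(x)/q(x)$ by a draw from the density proportional to $\psi_j^+$. The result $W_1^j,\dots,W_n^j$ is i.i.d. with density $\gamma^pq_j$, where $q_j=q+\gamma^2\psi_j\leq2q$. Marked observations are never replaced. We include the additional randomness in $\mathcal F$, which leaves (5.5) valid.

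Let $V^j,A^j$ be computed from sample $j$. Then
$$\frac{EV^j(w)-v(w)}r=\iint\{u+r(\sigma u-y)\}\,1_K\big(u+r(\sigma u-y)\big)\,\partial_\sigma\Phi_{\Theta^j}\,d\sigma\,d\kappa.$$
For $\kappa$-almost every $u$, we have $\|u+r(\sigma u-y)\|_K=1+r(\sigma-\nu(u)^Ty)+o(r)$, uniformly in bounded $\sigma,y$. By dominated convergence, the integral tends to $G_{\Theta^j}(y)$ as $r\to0$, uniformly in $|y|\leq2\rho$. Consequently, uniformly in such $y$ and in $w^\circ$,
$$EV^j(w)-v(w^\circ)=r\{F^j(y)+o(1)\}\qquad\text{as }r,\gamma\to0. \tag{5.10}$$

**Step 2: A favorable event.** Consider the following $\mathcal F$-measurable events, for both values of $j$.

(a) $\mathcal M$ holds and $|V(w^\circ)-\xi|\leq C\sqrt\ell$. Since $E|V(w^\circ)-\xi|^2=O(\ell)$, this has probability at least $0.9$ for a suitable $C$.

(b) At most $C_*N\gamma^2r$ observations are replaced. The number replaced is binomial with at most half this mean, and $N\gamma^2r\geq R$. So (b) fails with probability at most $Ce^{-cR}$. It implies
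$$|V^j-V|+\gamma^{-2}|A^j-A|\leq C_3r\quad\text{everywhere}. \tag{5.11}$$

(c) The likelihood ratio $\Lambda_j=\prod_i(q_j/q)(W_i^j)$ is at most $e^{C_5R}$. We have $E\Lambda_j=(1+\gamma^{p+4}\int\psi_j^2/q)^n\leq e^{CR}$. So (c) fails with probability at most $2e^{-R}$ for a suitable $C_5$.

(d) $|V^j(w)-V(w^\circ)-rF^j(y)|\leq\delta r/2$ for all $|y|\leq2\rho$. The mean is controlled by (5.10), and the centered increments of $V^j$ by (5.3). The total variance of $V^j(w^\circ)-V(w^\circ)$ is at most $Cr/(N\gamma^2)\leq Cr^2/R$. So (d) fails with probability at most $C/R$.

We also need a modulus of continuity for $Z$. Let $s_1=\min(h/40,1/4)$ and $d_i=2^{i\beta}$. For each $i\geq0$ with $2^ir\leq8C_4$, choose a $d_i$-net of $B(0,2^i)$ with at most $C2^{ip}$ points. Let $\mathcal H_i$ be the event that $|Z(w)-Z(w')|\leq s_1rd_i$ whenever $y'$ is in the net and $|y-y'|\leq2d_i$. By (5.3),
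$$P(\mathcal H_i^c)\leq C2^{ip}\exp(-cR2^{i\beta}).$$
Suppose all $\mathcal H_i$ hold, and let $r|y|,r|y'|\leq4C_4$. Take the least $i$ with $y,y'\in B(0,2^i)$, and split the segment between them into pieces of length at most $d_i$. This gives
$$|Z(w)-Z(w')|\leq r\{h|y-y'|/20+\Delta\},\qquad\Delta=(1+|y|+|y'|)^\beta. \tag{5.12}$$

The events $\mathcal H_i$ with $2^ir\leq r_0/4$ are $\mathcal F$-measurable. For large $R_0$, they hold together with (a)–(d) with probability at least $1/2$. On (a), by (5.5), the event
$$|V(w^\circ)|\leq\delta r/2 \tag{5.13}$$
has conditional probability at least $c(r/\sqrt\ell)^p$ given $\mathcal F$. The remaining $\mathcal H_i$ and $\mathcal G(s_0/2)$ fail with total probability at most
$$Cr^{-p}\exp(-cr^{-\beta})+C\exp(-c/r)=o(r^p).$$
Let $\mathcal A$ be the intersection of (a)–(d), (5.13), all $\mathcal H_i$ and $\mathcal G(s_0/2)$. For small $c_0$ we conclude that
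$$P(\mathcal A)\geq c(r/\sqrt\ell)^p. \tag{5.14}$$

**Step 3: On $\mathcal A$, one of the two paths never stops.** By (5.11), both perturbed data sets lie in $\mathcal G(s_0)$, so Lemma 5.2 applies to them. Their paths coincide until they first enter $B(0,C_4)$, and before that time $|V^j|\geq c$ along them. Since $|w_0|\geq c/\gamma$ and steps have length at most $C\gamma^2(1+|w|)$, the entry point has $|w|\geq1$. Thus it satisfies $\rho<|y|\leq2C_4/r$.

Put $\hat F^j(y)=V^j(w)/r$. For $r|y|,r|y'|\leq4C_4$, relations (5.2), (5.9) and (5.11)–(5.13) give
$$|\hat F^j(y)+Hy|\leq h|y|/5\qquad\text{if }|y|\geq\rho/2, \tag{5.15}$$
$$|\hat F^1(y)-\hat F^2(y')+H(y-y')|\leq h|y-y'|/10+(1+2C_3)\Delta, \tag{5.16}$$
$$|A^1(w)-A^2(w')|\leq C\gamma r(|y-y'|+\Delta). \tag{5.17}$$

Denote the two paths by $y_k^1,y_k^2$. Let $m_k=|y_k^1|$, $D_k=|y_k^1-y_k^2|$ and $\tau_k=\gamma^2/A^1(w_k^1)$. After entry, and while $m_k>\rho$, (5.15) yields
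$$(1-2\bar h\tau_k)m_k\leq m_{k+1}\leq(1-h\tau_k/2)m_k. \tag{5.18}$$

We claim that $D_k\leq Lm_k^\beta$ up to and including the first time that $m_k\leq\rho$. At entry $D_k=0$. Suppose the claim holds at a time with $m_k>\rho$. By (5.9), $m_k/2\leq|y_k^2|\leq2m_k$, so $\Delta\leq4m_k^\beta$ and $|\hat F^2(y_k^2)|\leq C/r$. By (5.17), the difference between the two step factors contributes at most $C\gamma\tau_k(D_k+\Delta)$ to $D_{k+1}$. With (5.16), for small $\gamma$,
$$D_{k+1}\leq(1-h\tau_k/2)D_k+8(1+2C_3)\tau_km_k^\beta\leq(1-h\tau_k/4)Lm_k^\beta.$$
By (5.18), $m_{k+1}^\beta\geq(1-4\beta\bar h\tau_k)m_k^\beta=(1-h\tau_k/4)m_k^\beta$. This proves the claim.

At the first time with $m_k\leq\rho$, we thus have $m_k\geq(1-\alpha/2)\rho$ and $D_k\leq\alpha\rho/2$. Both paths lie in the shell $||y|-\rho|\leq\alpha\rho$. Since $|\mathbf e_1\pm\mathbf e_2|=\sqrt2>1+\alpha/2$, we have $y_k^j\in\mathcal K_j$ for at least one $j$.

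By (d) and (5.13), every step of this path from a point of $B(0,2\rho)$ is a $\delta$-step of $F^j$. By Lemma 5.4, the path stays in that ball, with $|\hat F^j|\geq\delta$. Together with (5.15) and the bound before entry, this gives $|V^j|\geq cr$ along the whole path. For large $R_0$, the criterion in (5.1) is never met.

The terminal cycle is long. Let $y'$ be one of its points. Since $F^j$ is Lipschitz and $|F^j(y')|\geq2\delta$, every $\delta$-step from within a fixed distance $c$ of $y'$ has a positive component along $F^j(y')$. The cycle must therefore leave that neighborhood. Its steps have length at most $C\gamma^2$, so its period is at least $c\gamma^{-2}$.

**Step 4: Return to the original distribution.** Let $\mathcal E(w^\circ)$ be the set of samples whose path never stops and ends in a cycle in $B(w^\circ,2\rho r)$ of period at least $c\gamma^{-2}$. By Step 3 and (c),
$$P(\mathcal A)\leq\sum_{j=1}^2P\big(\text{sample }j\in\mathcal E(w^\circ),\ \Lambda_j\leq e^{C_5R}\big)\leq2e^{C_5R}P(\mathcal E(w^\circ)).$$
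The events $\mathcal E(w^\circ)$ with $w^\circ\in5\rho r\mathbb Z^p\cap B(0,\sqrt\ell)$ are disjoint, and there are at least $c(\sqrt\ell/r)^p$ of them. By (5.14), their union has probability at least $ce^{-C_5R}\geq e^{-C(1+t)}$. ∎

### 5.5. *Proof of Corollary 2.1*

The probability of not stopping is nonincreasing in $\varepsilon$. If $t\to\infty$, apply Theorem 2.1 with $t$ replaced by $\min(t,\ell^{-1/4})$. This part holds for every $K$ satisfying (A1). If $t$ is bounded along a subsequence, apply Theorem 2.2 along it. ∎

### 5.6. *Proof of Theorem 3.1*

Note that $n\gamma^{p-2}\varepsilon^2=t^2\ell$. In both cases $t\to\infty$, so the path stops with probability tending to one. Let $\hat w=(\hat z-z_\gamma^*)/\gamma$. The normalized error is $\hat w/\sqrt\ell$. By (5.4), the event $\mathcal G(b\sqrt\ell)$ has probability arbitrarily close to one for large fixed $b$, and we work on this event.

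Under (3.1), $|V(\hat w)|\leq Ct\ell=o(\sqrt\ell)$. Lemma 5.2 then gives $\hat w=O_p(\sqrt\ell)$, and (5.3) gives $Z(\hat w)-Z(0)=o_p(\sqrt\ell)$. Hence
$$H\hat w=V(0)+o_p(\sqrt\ell).$$
The vector $V(0)/\sqrt\ell=N^{-1/2}\sum_iW_i1_K(W_i)$ has mean zero, its covariance tends to $f(z^*)I$, and its summands are $O(N^{-1/2})$. Lindeberg's theorem gives the limit $\mathscr N(0,f(z^*)H^{-2})$ for $\hat w/\sqrt\ell$. Undoing the normalization $\Sigma=I$ yields the stated covariance.

Now let $t^2\ell\to\infty$. If $k_\varepsilon=0$, then $|\hat w|\geq c/\gamma$. Otherwise the point $w$ preceding $\hat w$ satisfies $ct\ell\leq|V(w)|\leq C|w|+b\sqrt\ell$. It follows that $|w|\geq ct\ell$ and $|\hat w|\geq(1-C\gamma^2)|w|$. In either case $|\hat w|/\sqrt\ell\to\infty$. ∎
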